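# NECESSARY AND SUFFICIENT CONDITIONS OF OPTIMALITY FOR CONVEX DIFFERENTIAL INEQUALITIES WITHOUT CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mahmudov and Demir Saglam gave a sufficient condition of optimality for the convex Bolza problem with second order differential inequalities. We replace it by a condition that is both necessary and sufficient. It applies to inequalities of any order, with nonsmooth data measurable in time, and requires no constraint qualification. The multiplier of the cost is always one. The adjoint inclusion holds almost everywhere and contains one additional term, which accounts for the constraints implied by the system. The adjoint function has generalized bounded variation, and has locally bounded variation on an open dense set of times. Examples show that the additional term cannot be omitted, and that every adjoint function may be nonintegrable near each point of a set of positive measure.

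**Key words:** Differential inequality, Adjoint inclusion, Constraint qualification, Reachable set, Generalized bounded variation.

## 1. Introduction and Needed Facts

This paper characterizes the optimal arcs of convex problems whose constraints are differential inequalities. Mahmudov and Demir Saglam [12, Theorem 5.1] treat the system $W_k(x,x',x'')\le0$. They prove that a feasible arc is optimal if a second order adjoint inclusion has an absolutely continuous solution with the proper terminal values. The converse fails, since such a system may conceal state constraints and equations, and these may change with time.

Converse statements are known under additional hypotheses. Rockafellar obtained absolutely continuous adjoint arcs for convex problems without state constraints [16], and adjoint arcs of bounded variation for problems with state constraints [17,18]. The existence of these arcs rests on attainability and interiority assumptions. In the paper [14], the continuity assumptions of that theory are relaxed, while interiority assumptions remain. In the work [2], convex problems with mixed constraints are treated under a Slater condition, and in [4] a weaker qualification is used. The paper [21] dispenses with the Slater condition for a class of continuous linear programs with constant coefficients whose duals are feasible.

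Necessary conditions that hold without a qualification generally do not characterize optimality. In the papers [10,11], the multiplier of the cost may vanish. The recent work [1] shows that conditions of this type can hold at every feasible process, and gives further hypotheses which exclude this. The paper [13] considers asymptotic conditions, and the qualification needed to pass from them to an exact one.

In convex programming, optimality can be characterized without any qualification by taking the implicit equations into account. This is due to Ben-Tal, Ben-Israel and Zlobec [3] and to Borwein and Wolkowicz [5,6]. Our main result, Theorem 5.1, gives such a characterization in continuous time, by an adjoint inclusion which is pointwise in time and has finite dimensional multipliers. To our knowledge, it is the first one valid for all convex problems of Bolza. Examples 5.1–5.3 are problems of the form considered in [12] which it covers and the theory of adjoint arcs of bounded variation does not.

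Several ideas are borrowed. Restriction to a minimal face comes from [3,5]. Perturbation of the derivative by a measure appears in [14]. The inequalities of Theorem 3.1 are akin to the support prices of Weitzman [23] and Takekuma [22]. Interpolation on a simplex of states is used in the proof of [14, Theorem 3.1]. What is new is that we perturb only by finitely many reversible jumps, so that no topology or interior point is needed, and derive the regularity of the multiplier and the adjoint inclusion afterwards.

In Section 2, the problems are stated and the implied constraints are defined.

In Section 3, a multiplier is obtained from an auxiliary problem with jumps.

In Section 4, this multiplier is shown to have a derivative almost everywhere in a generalized sense, and to satisfy an Euler–Lagrange inclusion.

In Section 5, the main theorem is proved, its explicit forms are derived, and the examples are given.

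We write $\partial$ for the subdifferential, $N_A$ for the normal cone and $\operatorname{ri}A$ for the relative interior of convex analysis [15]. Neighbourhoods and open sets of times are taken relative to $[0,1]$. Product measurability refers to Lebesgue sets in $t$ and Borel sets in the other variables.

**Definition 1.1** (cf. [20, Chapter VII]) A vector or matrix function $g$ on $[0,1]$ has *generalized bounded variation* if $[0,1]$ is a union of countably many Borel sets $E_i$, on each of which $g$ coincides with a function $g_i$ of bounded variation. We then put $\dot g=g_i'$ a.e. on $E_i$.

Two functions that agree on a set have the same derivative at each nonisolated point of the set where both are differentiable. Hence $\dot g$ is well defined a.e. and is measurable. It obeys the product rule, vanishes a.e. on $\{g=0\}$, and equals $g'$ a.e. on every interval where $g$ has bounded variation. It is the approximate derivative of $g$.

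**Definition 1.2** A real function $g$ of bounded variation has *nonincreasing singular part* if $g(t)-g(s)\le\int_s^tg'$ whenever $s<t$.

If $p$ has locally bounded variation, $dp$ denotes its Stieltjes measure, with the conventions $p(0-)=p(0)$ and $p(1+)=p(1)$. The singular part of $dp$ is denoted by $dp^s$.

We use the following standard facts.

**(F1)** Let $\varphi$ be a convex function from a real vector space to $[-\infty,+\infty]$. Suppose that $\varphi(0)=0$, and that for every $j$ there is $\lambda>0$ with $\varphi(\lambda j)<+\infty$. Then some linear functional is majorized by $\varphi$. Indeed, the directional derivative $\varphi'(0;\cdot)\le\varphi$ is finite and sublinear, and the Hahn–Banach theorem [8, Theorem 1.1] applies.

**(F2)** The projection on $[0,1]$ of a product measurable subset of $[0,1]\times\mathbb R^N$ is measurable, and the subset has a measurable selection over its projection [9, Theorems III.22, III.23]. A measurable mapping with nonempty closed values has a pointwise dense sequence of measurable selections. It remains measurable when it is restricted by finitely many inequalities that are measurable in $t$ and continuous in the other variables [19, Theorems 14.5, 14.36].

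**(F3)** Let $\phi_0,\dots,\phi_m$ be finite convex functions on $\mathbb R^N$. Let $A$ be a convex set containing a point where $\phi_1,\dots,\phi_m$ are all negative. If $\tilde\zeta$ minimizes $\phi_0$ on $A\cap\{\phi_k\le0,\ k\ge1\}$, then it minimizes $\phi_0+\sum\alpha_k\phi_k$ on $A$ for some $\alpha_k\ge0$ with $\alpha_k\phi_k(\tilde\zeta)=0$. The latter minimum property is equivalent to $0\in\partial\phi_0(\tilde\zeta)+\sum\alpha_k\partial\phi_k(\tilde\zeta)+N_A(\tilde\zeta)$. See [15, Theorems 23.8, 28.2] or [7, Chapter 3].

## 2. Problem Statement

The convex problem of [12] is

$$
\text{(PC)}\qquad
\begin{gathered}
\text{minimize }\int_0^1f(x(t),t)\,dt+q(x(1)),\\
W_k(x(t),x'(t),x''(t))\le0\ \text{ a.e.},\quad k\in I=\{1,\dots,m\},\\
x(0)=\upsilon_0,\quad x'(0)=\upsilon_1 .
\end{gathered}
$$

Here $x(t)\in\mathbb R^n$, the functions $f(\cdot,t),q,W_k$ are finite and convex, and $f(\cdot,t)$ is continuously differentiable. By [12, Theorem 5.1], a feasible arc $\tilde x$ is optimal if there are functions $x^*,\psi^*$, with $x^*,x^{*\prime},\psi^*$ absolutely continuous, and multipliers $\alpha_k(t)\ge0$ vanishing on the inactive constraints, such that

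$$
\begin{gathered}
\big(x^{*\prime\prime}+\psi^{*\prime}-f_x'(\tilde x,t),\ \psi^*,\ -x^*\big)\in\sum_{k\in I}\alpha_k\,\partial W_k(\tilde x,\tilde x',\tilde x'')\quad\text{a.e.},\\
-\psi^*(1)-x^{*\prime}(1)\in\partial q(\tilde x(1)),\qquad x^*(1)=0 .
\end{gathered}\tag{1}
$$

We consider a more general problem, of order $r\ge1$. Put $d=nr$, $z=(x,x',\dots,x^{(r-1)})$ and $\zeta=(x,x',\dots,x^{(r)})$. Over all arcs for which $z$ is absolutely continuous,

$$
\text{(PH)}\qquad
\begin{gathered}
\text{minimize }\int_0^1f(t,\zeta(t))\,dt+q_0(z(0))+q_1(z(1)),\\
W_k(t,\zeta(t))\le0\ \text{ a.e.},\quad k\in I .
\end{gathered}
$$

The real functions $f,W_k$ are measurable in $t$ and convex in $\zeta$. The functions $q_0,q_1:\mathbb R^d\to(-\infty,+\infty]$ are convex, so they may express endpoint constraints. Nothing else is assumed.

In turn, (PH) is a case of the first order problem

$$
\text{(PB)}\qquad\text{minimize }J[z]=\int_0^1L(t,z(t),z'(t))\,dt+q_0(z(0))+q_1(z(1)),
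$$

where $L:[0,1]\times\mathbb R^{2d}\to(-\infty,+\infty]$ is product measurable and $L(t,\cdot,\cdot)$ is convex. To see this, define

$$\iota(v_0,\dots,v_r)=\big((v_0,\dots,v_{r-1}),(v_1,\dots,v_r)\big).$$

Put $L(t,\iota\zeta)=f(t,\zeta)$ if $W_k(t,\zeta)\le0$ for all $k$, and $L=+\infty$ at all other points.

An absolutely continuous arc $z$ on $[a,b]\subset[0,1]$ is *admissible* if the positive part of $L(t,z,z')$ is integrable. It is *feasible* if, moreover, $[a,b]=[0,1]$ and $q_0(z(0)),q_1(z(1))$ are finite. Throughout, $\tilde z$ is a fixed feasible arc with finite cost, whose optimality is in question.

**Definition 2.1** The reachable and viable sets at time $t$ are

$$R(t)=\{z(t):z\text{ admissible on }[0,t],\ q_0(z(0))<\infty\},$$
$$V(t)=\{z(t):z\text{ admissible on }[t,1],\ q_1(z(1))<\infty\}.$$

In particular, $R(0)=\operatorname{dom}q_0$ and $V(1)=\operatorname{dom}q_1$. Put

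$$K(t)=\{\lambda(u-v):\lambda\ge0,\ u\in R(t),\ v\in V(t)\},\qquad M(t)=K(t)\cap(-K(t)).$$

The orthogonal projector onto the subspace $M(t)$ is denoted by $\Pi(t)$.

Thus $M(t)$ consists of the directions in which a small jump of either sign at time $t$ is compatible with the constraints. It equals $\mathbb R^d$ exactly when no hyperplane separates the convex sets $R(t)$ and $V(t)$.

**Definition 2.2** A *test arc* is an admissible arc $y$ on an interval $[a,b]$, $a<b$, such that $y(t)-\tilde z(t)\in M(t)$ for all $t\in[a,b]$. Let $Z^\circ(t)$ be the convex set of values $y(t)$ of test arcs defined on a neighbourhood of $t$, and let $Z(t)$ be its closure.

Every feasible arc $z$ is a test arc, because $z(t)$ and $\tilde z(t)$ both lie in $R(t)\cap V(t)$. Hence the relations $z(t)\in Z(t)\subset\tilde z(t)+M(t)$ are implied by the constraints. These sets do not depend on the choice of $\tilde z$. They depend on the cost only through the requirement that it be less than $+\infty$.

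The following condition will be used only for the explicit forms of the main theorem.

**Condition H** In (PH), the functions $W_k$ do not depend on $t$, the function $f$ does not depend on $x^{(r)}$, and $f(\cdot,\zeta)$ is integrable for each $\zeta$. Moreover, the open convex set

$$X=\{z\in\mathbb R^d:\text{there is }v\in\mathbb R^n\text{ with }W_k(z,v)<0\text{ for all }k\in I\}$$

is nonempty.

## 3. Optimality Conditions for a Problem with Jumps

Sections 3 and 4 concern (PB). In both sections we translate the arcs by $\tilde z$, and subtract from $L,q_0,q_1$ their values along $\tilde z$. We may therefore assume that

$$\tilde z\equiv0,\qquad L(t,0,0)=0,\qquad q_0(0)=q_1(0)=0.\tag{2}$$

Then $R(t)\subset K(t)$ and $-V(t)\subset K(t)$.

A *broken arc* $z$ consists of admissible arcs on the intervals of a finite partition of $[0,1]$, together with points $z(0-)\in\operatorname{dom}q_0$ and $z(1+)\in\operatorname{dom}q_1$. Its cost and jump function are

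$$J[z]=q_0(z(0-))+\int_0^1L(t,z,z')\,dt+q_1(z(1+)),\qquad j_z(t)=z(t-)-z(t+).$$

Passing to common refinements of partitions, we see that the broken arcs form a convex set, that $J$ is convex, and that $z\mapsto j_z$ is affine. The broken arcs with $j_z=0$ are the feasible arcs.

Let $\mathcal K$ be the convex cone of all functions $\lambda j_z$, $\lambda\ge0$. Let $\delta_t$ be the function equal to one at $t$ and to zero elsewhere. By Definition 2.1,

$$\xi\delta_t\in\mathcal K\iff\xi\in K(t).\tag{3}$$

An admissible arc $y$ on $[a,b]$, $a<b$, becomes a broken arc when it is extended by zero. For this broken arc,

$$j_y=y(b)\delta_b-y(a)\delta_a,\qquad J[y]=\int_a^bL(t,y,y')\,dt.\tag{4}$$

**Proposition 3.1** For $0<t<1$, the space $M(t)$ is spanned by the values at $t$ of test arcs on $[0,t]$ and of test arcs on $[t,1]$.

*Proof.* First, an admissible arc $y$ on $[a,b]$ is a test arc whenever $y(a)\in K(a)$ and $-y(b)\in K(b)$. Indeed, let $s\in[a,b]$. By (3), and by (4) applied to restrictions of $y$,

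$$y(s)\delta_s=[y(s)\delta_s-y(a)\delta_a]+y(a)\delta_a\in\mathcal K,$$
$$-y(s)\delta_s=[y(b)\delta_b-y(s)\delta_s]-y(b)\delta_b\in\mathcal K.$$

So $y(s)\in M(s)$.

Now let $0\ne\xi\in M(t)$. Write $\xi=\lambda(u-v)$ with $\lambda>0$, $u\in R(t)$ and $v\in V(t)$. Then

$$-u=-\xi/\lambda-v\in K(t),\qquad v=u-\xi/\lambda\in K(t).$$

An admissible arc leading from $R(0)\subset K(0)$ to $u$ is therefore a test arc. So is an admissible arc leading from $v$ to $V(1)\subset-K(1)$. □

**Theorem 3.1** Under (2), the arc $\tilde z$ is optimal in (PB) if and only if there is a function $p$ on $[0,1]$, with $p(t)\in M(t)$ for all $t$, such that

$$\int_a^bL(t,y,y')\,dt\ge\langle p(b),y(b)\rangle-\langle p(a),y(a)\rangle\tag{5}$$

for every test arc $y$ on any interval $[a,b]$, and

$$q_0(\xi)\ge\langle p(0),\xi\rangle\quad(\xi\in M(0)),\qquad q_1(\xi)\ge-\langle p(1),\xi\rangle\quad(\xi\in M(1)).\tag{6}$$

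*Proof.* For sufficiency, add (5) and (6) along a feasible arc.

For necessity, let $\mathcal M$ be the vector space of finitely supported functions $j$ with $j(t)\in M(t)$ for all $t$. By (3), $\mathcal M\subset\mathcal K$. Consider the convex function

$$\varphi(j)=\inf\{J[z]:z\text{ is a broken arc},\ j_z=j\},\qquad j\in\mathcal M.$$

Optimality gives $\varphi(0)=0$. Each nonzero $j\in\mathcal M$ has the form $\lambda j_z$ with $\lambda>0$, so that $\varphi(j/\lambda)<+\infty$. By (F1), $\varphi$ majorizes a linear functional on $\mathcal M$. Since $\mathcal M$ is the direct sum of the spaces $M(t)$, this functional has the form $j\mapsto\sum_t\langle p(t),j(t)\rangle$ with $p(t)\in M(t)$.

Now (5) follows from (4). To obtain (6), use the broken arcs which vanish except for $z(0-)=\xi$, respectively $z(1+)=\xi$. Their jump functions are $\xi\delta_0$ and $-\xi\delta_1$. □

At this stage $p$ is not even known to be measurable.

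## 4. Regularity of the Adjoint Function and the Euler–Lagrange Inclusion

A *chart of rank* $l$ is a $d\times l$ matrix function $Y$ on an interval $[a,b]$ whose columns are test arcs and are linearly independent at every time. Rank zero is allowed. On the set

$$E_Y=\{t\in[a,b]:\dim M(t)=l\}$$

the columns form a basis of $M(t)$, and

$$\Pi=Y(Y^TY)^{-1}Y^T.\tag{7}$$

The right side is absolutely continuous on $[a,b]$, and is read as zero if $l=0$. A time is *regular* if $E_Y$ is a neighbourhood of it for some chart $Y$. Let $G$ be the open set of regular times.

**Proposition 4.1** There is a countable set $T_0\supset\{0,1\}$ such that $Z^\circ(t)$ spans $M(t)$ for all $t\notin T_0$. The sets $E_Y$ are Borel, and countably many of them cover $[0,1]\setminus T_0$. The projector $\Pi$ has generalized bounded variation, and $G$ is dense in $[0,1]$.

*Proof.* For $0<t<1$, let $M^\circ(t)$ be the span of $Z^\circ(t)$. Let $M^-(t)$ and $M^+(t)$ be the spans of the values at $t$ of test arcs that end at $t$ and that start at $t$, respectively. Then $M^\circ\subset M^-\cap M^+$, and $M=M^-+M^+$ by Proposition 3.1.

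Linear independence of finitely many continuous arcs persists at nearby times. Hence $\dim M^\circ$ is lower semicontinuous, and

$$
\begin{aligned}
\dim M^\circ(s)&\ge\dim M^-(t)\quad\text{for all }s<t\text{ close to }t,\\
\dim M^\circ(s)&\ge\dim M^+(t)\quad\text{for all }s>t\text{ close to }t.
\end{aligned}\tag{8}
$$

Fix $l$ and consider the set $\{t:\dim M^\circ(t)<\dim M^-(t)=l\}$. By (8), each of its points is the right end of an open interval disjoint from the set. These intervals are pairwise disjoint, so the set is countable. The same argument applies to $M^+$. Thus $M^\circ=M^-=M^+=M$ outside a countable set $T_0$.

It follows that $\dim M$ is a Borel function, and so the sets $E_Y$ are Borel. Each $t\notin T_0$ is interior to the interval of a chart of rank $\dim M(t)$. The Lindelöf property, applied separately for each rank, gives the countable cover. By (7), $\Pi$ has generalized bounded variation.

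Finally, let $U\subset(0,1)$ be an open interval. Choose $t\in U$ at which $\dim M^\circ$ takes its largest value $l$ on $U$. Take a chart $Y$ of rank $l$ on $[a,b]\subset U$ with $a<t<b$. For $s\in(a,b)$, both spaces $M^\pm(s)$ contain the range of $Y(s)$, and by (8) they have dimension at most $l$. Hence $M(s)$ equals this range, and $t\in G$. □

We can now differentiate the implied constraint. For a.e. $t$ define the closed convex set

$$D(t)=\big\{(z,w):z\in Z(t),\ \ w-\tilde z'(t)-\dot\Pi(t)(z-\tilde z(t))\in M(t)\big\}.\tag{9}$$

We have written $\tilde z$ explicitly here for later use. Under (2), a test arc satisfies $y=\Pi y$, whence $y'-\dot\Pi y=\Pi y'$ a.e. Therefore

$$(y(t),y'(t))\in D(t)\quad\text{a.e., for every test arc }y.\tag{10}$$

**Theorem 4.1** Assume (2), and let $p$ satisfy (5) with $p(t)\in M(t)$ for all $t$. Then $p$ has generalized bounded variation, and for a.e. $t$,

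$$L(t,z,w)\ge\langle\dot p(t),z\rangle+\langle p(t),w\rangle\quad\text{for all }(z,w)\in D(t).\tag{11}$$

*Proof. Step 1: the inequality along a test arc.* Let $y$ be a test arc on $[a,b]$. Applying (5) to its restrictions shows that

$$h_y(t)=\int_a^tL(s,y,y')\,ds-\langle p(t),y(t)\rangle\quad\text{is finite and nondecreasing.}\tag{12}$$

So $\langle p,y\rangle$ has bounded variation. For any chart $Y$, the function $Y^Tp$ therefore has bounded variation, and

$$p=Y(Y^TY)^{-1}(Y^Tp)\quad\text{on }E_Y.\tag{13}$$

By Proposition 4.1, $p$ has generalized bounded variation. Differentiating (12) gives

$$L(t,y,y')\ge\langle\dot p,y\rangle+\langle p,y'\rangle\quad\text{a.e. on }[a,b].\tag{14}$$

*Step 2: the inequality inside a moving simplex.* Let $l\ge1$, and let $y_0,\dots,y_l$ be test arcs on $[a,b]$. Let $Q$ be the matrix with columns $y_i-y_0$, $i=1,\dots,l$, and let $\Delta=\{c\in\mathbb R^l:c_i\ge0,\ \sum c_i\le1\}$. For $c,u\in\mathbb R^l$ put

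$$\omega(t,c,u)=(y_0+Qc,\ y_0'+Q'c+Qu),$$
$$\Lambda(t,c,u)=L(t,\omega(t,c,u))-\langle(\dot p(t),p(t)),\omega(t,c,u)\rangle.$$

The function $\Lambda$ is product measurable and is convex in $(c,u)$. We claim that for a.e. $t\in[a,b]$,

$$\Lambda(t,c,u)\ge0\quad\text{for all }c\in\operatorname{int}\Delta,\ u\in\mathbb R^l.\tag{15}$$

Suppose not. By (F2), there are measurable functions $c(t)\in\operatorname{int}\Delta$ and $u(t)$ with $\Lambda(t,c(t),u(t))<0$ on a set $B$ of positive measure. After passing to a subset of positive measure, there is $\eta>0$ such that, on $B$:

- $\Lambda(t,c(t),u(t))\le-\eta$;
- the closed ball of radius $\eta$ about $c(t)$ lies in $\Delta$;
- $|u(t)|$, $L(t,\omega(t,c(t),u(t)))$ and $\max_{\xi\in\Delta}\Lambda(t,\xi,0)$ are at most $1/\eta$.

The last maximum is finite a.e., since it is attained at a vertex of $\Delta$.

Fix $\varepsilon\in(0,1)$ with $\varepsilon/\eta<(1-\varepsilon)\eta$. Shrink $B$ again, so that $0<\operatorname{mes}B\le\varepsilon\eta^2/2$ and $\operatorname{diam}c(B)\le\varepsilon\eta/2$. Choose $c^0\in c(B)$ and define

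$$\gamma(t)=c^0+(1-\varepsilon)\int_{B\cap[a,t]}u(s)\,ds.$$

Then $|\gamma(t)-c^0|\le\varepsilon\eta/2$, so $\gamma(t)\in\Delta$ on all of $[a,b]$. For $t\in B$, the point $\xi(t)=c(t)+(\gamma(t)-c(t))/\varepsilon$ is within distance $\eta$ of $c(t)$ and so lies in $\Delta$. Moreover,

$$(\gamma,\gamma')=(1-\varepsilon)(c,u)+\varepsilon(\xi,0)\quad\text{a.e. on }B.\tag{16}$$

Consider the absolutely continuous arc $y=y_0+Q\gamma$. It takes values in $M(t)$, and $(y,y')=\omega(t,\gamma,\gamma')$ a.e. Almost everywhere outside $B$ we have $\gamma'=0$, so $(y,y')$ is a convex combination of the pairs $(y_i,y_i')$. Together with (16), this gives

$$L(t,y,y')\le1/\eta+\max_iL(t,y_i,y_i')^+\quad\text{a.e. on }[a,b].$$

Thus $y$ is a test arc, and (14) yields $\Lambda(t,\gamma,\gamma')\ge0$ a.e. But by (16),

$$\Lambda(t,\gamma,\gamma')\le-(1-\varepsilon)\eta+\varepsilon/\eta<0\quad\text{a.e. on }B.$$

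This contradiction proves (15).

*Step 3: covering by simplices.* Where $M(t)=\{0\}$, we have $D(t)=\{(0,0)\}$ and (11) is trivial. For $l\ge1$ put

$$\Gamma_l=\{(t,z):t\notin T_0,\ \dim M(t)=l,\ z\in\operatorname{ri}Z(t)\}.$$

Let $(t,z)\in\Gamma_l$. The convex set $Z^\circ(t)$ contains zero and spans $M(t)$. Hence $z$ is in the relative interior of an $l$-simplex with vertices in $Z^\circ(t)$. These vertices are values of test arcs $y_0,\dots,y_l$, which are affinely independent throughout some interval $[a,b]$ with $a<t<b$.

Say that this family covers a point $(s,z_1)\in\Gamma_l$ if $a<s<b$ and $z_1=y_0(s)+Q(s)c$ with $c\in\operatorname{int}\Delta$. At such times $s$ the range of $Q(s)$ is $M(s)$, and $c=(Q^TQ)^{-1}Q^T(z_1-y_0)$ depends continuously on $(s,z_1)$. So the covered points form a relatively open subset of $\Gamma_l$, and countably many families cover $\Gamma_l$.

Discard the null sets on which (15) fails for one of these families, or on which (10) or the finiteness of $L$ fails for one of their arcs. Let $t\notin T_0$ be a remaining time with $\dim M(t)=l$.

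Take $(z,w)\in D(t)$ with $z\in\operatorname{ri}Z(t)$, and write $z=y_0+Qc$ in a covering family. By (10), the pair $(z,y_0'+Q'c)$ also belongs to $D(t)$. Hence $w-y_0'-Q'c\in M(t)$, which means that $(z,w)=\omega(t,c,u)$ for some $u$. Now (15) gives the inequality in (11).

Finally, let $(z,w)\in D(t)$ be arbitrary. The barycentre $(\bar z,\bar w)$ of the pairs $(y_i(t),y_i'(t))$ of such a family belongs to $D(t)$. It satisfies $\bar z\in\operatorname{ri}Z(t)$ and $L(t,\bar z,\bar w)<\infty$. Apply the case already proved to $(1-\lambda)(z,w)+\lambda(\bar z,\bar w)$, use the convexity of $L$, and let $\lambda\downarrow0$. □

**Theorem 4.2** The function $p$ of Theorem 4.1 has locally bounded variation on $G$, and

$$\frac{dp^s}{|dp^s|}(t)\in N_{Z(t)}(\tilde z(t))\quad\text{for }|dp^s|\text{-almost every }t\in G.\tag{17}$$

It is absolutely continuous near each $t_0\in G$ at which $\tilde z(t_0)\in\operatorname{ri}Z(t_0)$.

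*Proof.* The first assertion follows from (13).

For a test arc $y$, we have $d\langle p,y\rangle=\langle y,dp\rangle+\langle p,y'\rangle dt$ on the part of $G$ interior to its interval. So (12) gives $\langle y,dp^s\rangle\le0$ there. On each interval with rational ends, choose a countable uniformly dense set of test arcs. For every $t$, the values of those chosen arcs which are defined near $t$ are dense in $Z(t)$. This proves (17).

Now let $t_0\in G$ and $0\in\operatorname{ri}Z(t_0)$. Near $t_0$ the dimension $l$ of $M(t)$ is constant, and we may assume that $l\ge1$. Choose test arcs $y_0,\dots,y_l$ whose values at $t_0$ are the vertices of an $l$-simplex with zero in its relative interior. Near $t_0$ we then have $\sum\lambda_iy_i=0$, where the barycentric coordinates $\lambda_i$ are absolutely continuous and bounded below by a positive number.

Write $h_i=h_{y_i}$. By (12), the function $H=\sum\lambda_ih_i$ is absolutely continuous, because the terms containing $p$ cancel. For $s<t$,

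$$\sum_i\lambda_i(t)\big(h_i(t)-h_i(s)\big)=H(t)-H(s)-\sum_i\big(\lambda_i(t)-\lambda_i(s)\big)h_i(s).$$

All terms on the left are nonnegative, so each $h_i$ is absolutely continuous. The same then holds for $Q^Tp$, and for $p=Q(Q^TQ)^{-1}Q^Tp$. □

## 5. Necessary and Sufficient Conditions of Optimality for Differential Inequalities

We return to (PH) and drop the normalization (2). Following the convex programming construction of [3], we single out the inequalities which can hold only as equations:

$$
\begin{aligned}
F(t)&=\{\zeta:\iota\zeta\in D(t),\ W_k(t,\zeta)\le0\text{ for }k\in I\},\\
I_0(t)&=\{k\in I:W_k(t,\cdot)\equiv0\text{ on }F(t)\},\\
F_0(t)&=\{\zeta:\iota\zeta\in D(t),\ W_k(t,\zeta)\le0\text{ for }k\in I_0(t)\}.
\end{aligned}
$$

For $p=(p_0,\dots,p_{r-1})$ with $p_i(t)\in\mathbb R^n$, put

$$\theta_p=(\dot p_0,\ \dot p_1+p_0,\ \dots,\ \dot p_{r-1}+p_{r-2},\ p_{r-1}),$$

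so that $\langle\theta_p,\zeta\rangle=\langle(\dot p,p),\iota\zeta\rangle$. Our conditions are the adjoint inclusion

**(i)** $\displaystyle\quad\theta_p(t)\in\partial f(t,\tilde\zeta(t))+\sum_{k\in I}\alpha_k(t)\,\partial W_k(t,\tilde\zeta(t))+N_{F_0(t)}(\tilde\zeta(t))$ a.e.,

the complementary slackness condition

**(ii)** $\quad\alpha_k(t)\ge0$ and $\alpha_k(t)W_k(t,\tilde\zeta(t))=0$ a.e., $k\in I$,

the boundary conditions

**(iii)** $\quad q_i(\tilde z(i)+\xi)-q_i(\tilde z(i))\ge(-1)^i\langle p(i),\xi\rangle$ for $\xi\in M(i)$, $i=0,1$,

and the sign condition

**(iv)** $\quad$for every feasible $z$, the function $\langle p,z-\tilde z\rangle$ has bounded variation and nonincreasing singular part.

If the initial state is fixed, (iii) is void for $i=0$. If $q_1$ is finite, then $M(1)=\mathbb R^d$ and (iii) for $i=1$ reads $-p(1)\in\partial q_1(\tilde z(1))$.

**Theorem 5.1** A feasible arc $\tilde x$ with finite cost is optimal in (PH) if and only if there exist a function $p$ of generalized bounded variation and measurable functions $\alpha_k$ satisfying (i)–(iv).

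Moreover, $p$ can be chosen to have locally bounded variation on the open dense set $G$, to satisfy (17), and to be absolutely continuous near each $t\in G$ at which $\tilde z(t)\in\operatorname{ri}Z(t)$.

*Proof. Sufficiency.* Let $x$ be feasible and put $g=\langle p,z-\tilde z\rangle$. By (10), $\zeta(t)\in F(t)\subset F_0(t)$ a.e. Conditions (i) and (ii) give, a.e.,

$$g'=\langle\theta_p,\zeta-\tilde\zeta\rangle\le f(t,\zeta)-f(t,\tilde\zeta)+\sum_k\alpha_kW_k(t,\zeta)\le f(t,\zeta)-f(t,\tilde\zeta).$$

By (iv), it follows that

$$g(t)-g(s)\le\int_s^t\big[f(\tau,\zeta)-f(\tau,\tilde\zeta)\big]d\tau,\qquad s<t.\tag{18}$$

By (iii), the difference of the endpoint costs is at least $g(0)-g(1)$. Adding (18) with $s=0$ and $t=1$, we obtain $J[z]\ge J[\tilde z]$.

*Necessity.* Take $p$ from Theorem 3.1. Theorems 4.1 and 4.2 give its stated regularity. Condition (iii) is (6). Condition (iv) follows from (12), since a nondecreasing function $h$ satisfies $\int_s^th'\le h(t)-h(s)$.

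By (11), for a.e. $t$ the point $\tilde\zeta(t)$ minimizes $f(t,\cdot)-\langle\theta_p(t),\cdot\rangle$ on

$$F(t)=\{\zeta\in F_0(t):W_k(t,\zeta)\le0\text{ for }k\notin I_0(t)\}.$$

Each $W_k(t,\cdot)$ with $k\notin I_0(t)$ is negative at some point of $F(t)$. All of them are negative at the average of these points. By (F3), there are numbers $\alpha_k$ satisfying (ii), zero for $k\in I_0(t)$, such that

$$f(t,\zeta)+\sum_k\alpha_kW_k(t,\zeta)-f(t,\tilde\zeta(t))\ge\langle\theta_p(t),\zeta-\tilde\zeta(t)\rangle\quad\text{for all }\zeta\in F_0(t).\tag{19}$$

Given (ii), inequality (19) is equivalent to (i).

It remains to choose the multipliers measurably. For an open set $O$, the set $\{t:Z(t)\cap O\ne\varnothing\}$ is open, so $Z$ is measurable. By (F2), so are $D$ and $F$. A dense sequence of selections of $F$ shows that each set $\{t:k\in I_0(t)\}$ is measurable. Hence $F_0$ is measurable.

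By continuity, it suffices to impose (19) along a dense sequence of measurable selections of $F_0$. The pairs $(t,\alpha)$ satisfying (ii) and (19) thus form a product measurable set, and (F2) gives the required selection. □

**Remark 5.1** Condition (iv) holds automatically when $p$ is absolutely continuous. Taking $r=2$,

$$p_0=x^{*\prime}+\psi^*,\qquad p_1=-x^*,\tag{20}$$

and the zero normal vector in (i), we recover [12, Theorem 5.1]. To use the sufficiency part, one need not compute $F_0(t)$: the proof works with any convex sets which contain $\zeta(t)$ a.e. for every feasible arc.

The same proof characterizes optimality in (PB), with (i) and (ii) replaced by the translated form of (11). This includes differential inclusions with convex graph.

We next show when the additional term in (i) disappears. Under Condition H, $f$ is integrable along every arc, by convexity and the boundedness of $z$. So admissibility just means that the inequalities hold, and every admissible arc stays in the closure $\overline X$.

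Conversely, through each $\xi\in X$ at each time $t_0$ there passes an admissible arc defined near $t_0$. Indeed, choose $v$ with all $W_k(\xi,v)<0$, and take the polynomial of degree at most $r$ with $\zeta(t_0)=(\xi,v)$.

**Lemma 5.1** Assume Condition H. Let $\hat z$ be feasible, with $\hat z(\tau)\in X$ for all $\tau\in[s,t]$. If $\hat z(s)\in\operatorname{int}R(s)$, then $\hat z(t)\in\operatorname{int}R(t)$. If $\hat z(t)\in\operatorname{int}V(t)$, then $\hat z(s)\in\operatorname{int}V(s)$.

*Proof.* Near each time in $[s,t]$ there are admissible arcs $y_0,\dots,y_d$ whose convex hull contains $\hat z$ in its interior. By subdividing $[s,t]$, we may assume that one family serves on the whole interval.

For small $\varepsilon>0$, the admissible arcs $(1-\varepsilon)\hat z+\varepsilon y_i$ start in $R(s)$, and hence end in $R(t)$. The convex hull of their endpoints contains $\hat z(t)$ in its interior. The second assertion follows by reversing time. □

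**Theorem 5.2** Assume Condition H. Let $\hat x$ be feasible, with $\hat z(t)\in X$ on an interval $U$ open in $[0,1]$. Suppose that one of the following holds:

(a) $\hat x$ satisfies all the inequalities strictly on a subset of $U$ of positive measure;

(b) $1\in U$ and $q_1$ is finite.

Then $U\subset G$, and $M(t)=\mathbb R^d$, $Z(t)=\overline X$ for $t\in U$. In Theorem 5.1, the cone $N_{F_0(t)}$ may be omitted on $U$.

*Proof.* We have $M(t)=\mathbb R^d$ whenever $\hat z(t)$ is interior to $R(t)$ or to $V(t)$. In case (b), $V(1)=\mathbb R^d$, and Lemma 5.1 gives this on all of $U$.

In case (a), choose $\tau\in U\cap(0,1)$ at which $\hat z$ is differentiable and all $W_k(\hat\zeta(\tau))<0$. Let $T$ be the Taylor polynomial of $\hat x$ of order $r$ at $\tau$. Then

$$(\hat x-T)^{(j)}(\tau+h)=o(|h|^{r-j}),\qquad j<r.$$

Let $P_h$ be the polynomial of degree at most $2r-1$ whose derivatives of orders $0,\dots,r-1$ agree with those of $\hat x$ at $\tau$ and at $\tau+h$. The polynomial $s\mapsto h^{-r}(P_h-T)(\tau+hs)$ has Hermite data at $0$ and $1$ which tend to zero as $h\to0$. Hence it tends to zero in $C^r[0,1]$, and $(P_h,\dots,P_h^{(r)})$ tends to $\hat\zeta(\tau)$ uniformly between $\tau$ and $\tau+h$.

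For a fixed small $h\ne0$, the polynomial $P_h$ therefore satisfies the inequalities strictly on that closed interval. It continues to do so when its data at $\tau$ are changed slightly. Taking $h<0$ gives $\hat z(\tau)\in\operatorname{int}R(\tau)$, and taking $h>0$ gives $\hat z(\tau)\in\operatorname{int}V(\tau)$. By Lemma 5.1, $M(t)=\mathbb R^d$ on $U$.

In both cases, all admissible arcs on subintervals of $U$ are test arcs. The polynomial arcs through points of $X$ show that $Z(t)=\overline X$ and $U\subset G$. Hence $F(t)=\{\zeta:W_k(\zeta)\le0,\ k\in I\}$ a.e. on $U$. Since $X\ne\varnothing$, we can apply (F3) in the proof of Theorem 5.1 with the whole space in place of $F_0(t)$. □

**Corollary 5.1** Assume Condition H, and let some feasible arc satisfy all the inequalities strictly almost everywhere. Then Theorem 5.1 holds with the cone omitted from (i), and $G$ has full measure.

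*Proof.* For this arc, the open set $\{t:\hat z(t)\in X\}$ has full measure. Apply Theorem 5.2(a) to each of its components. □

No uniform margin is required here, and all feasible arcs may be forced to meet the boundary of $X$. The next corollary allows the initial state to lie on that boundary.

**Corollary 5.2** Let (PC) satisfy Condition H, and suppose that some feasible arc has $(\hat x(t),\hat x'(t))\in X$ for $0<t\le1$. A feasible arc $\tilde x$ is optimal if and only if there exist $p=(p_0,p_1)$, of locally bounded variation on $(0,1]$, and measurable $\alpha_k$ satisfying (ii) and the following conditions:

(a) $\big(p_0'-f_x'(\tilde x,t),\ p_1'+p_0,\ p_1\big)\in\sum_k\alpha_k\,\partial W_k(\tilde x,\tilde x',\tilde x'')$ a.e.;

(b) $dp^s/|dp^s|\in N_{\overline X}(\tilde z(t))$ for $|dp^s|$-almost every $t\in(0,1]$;

(c) $-p_0(1)\in\partial q(\tilde x(1))$ and $p_1(1)=0$;

(d) $\limsup_{t\downarrow0}\langle p(t),z(t)-\tilde z(t)\rangle\le0$ for every feasible $z$.

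*Proof.* Necessity follows from Theorems 5.1 and 5.2 with $U=(0,1]$. Condition (d) comes from (iv), because $z(0)=\tilde z(0)$.

Conversely, let $z$ be feasible and put $g=\langle p,z-\tilde z\rangle$. By (b), $dg^s\le0$ on $(0,1]$. At a continuity point $t>0$ of $p$, the sufficiency argument of Theorem 5.1 gives

$$\int_t^1[f(x,s)-f(\tilde x,s)]\,ds+q(x(1))-q(\tilde x(1))\ge-g(t).$$

Let $t\downarrow0$ and use (d). □

Under the substitution (20), conditions (a) and (c) are exactly (1). If the optimal arc itself stays in $X$ on all of $[0,1]$, then $p$ can be taken absolutely continuous, and (b) and (d) are automatic. This is the classical situation of [16,17].

In the examples, $r=2$, the coordinates of an arc are denoted by $x$ and $y$, and the Cauchy data are zero. Superscripts indicate the corresponding components of $p$.

**Example 5.1** This example shows that unbounded adjoint functions occur with quadratic data. Consider

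$$\text{minimize }-x(1),\qquad(x'')^2-y\le0,\qquad y''-2\le0.$$

Feasibility implies $y\le t^2$ and $x''\le t$, so $\tilde x=t^3/6$, $\tilde y=t^2$ is optimal. The arc $(0,t^2/2)$ satisfies both inequalities strictly for all $t>0$, and $X=\{y>0\}$.

By condition (b) of Corollary 5.2, $dp$ has no singular part on $(0,1]$. Conditions (a) and (c) then force, a.e.,

$$p_0^x=1,\qquad p_1^x=1-t,\qquad\alpha_1=\frac{1-t}{2t},$$
$$p_0^y=\frac{t-1-\ln t}{2},\qquad\alpha_2=p_1^y=\int_t^1p_0^y(s)\,ds.$$

Condition (d) holds, since $|y-\tilde y|\le t^2$ and the components of $p$ other than $p_0^y$ are bounded. Thus Corollary 5.2 certifies optimality.

However, $p_0^y$ is unbounded. So (1) has no solution. Nor is there an adjoint arc of bounded variation on $[0,1]$, with cost multiplier one, whose singular part is normal to the state constraint.

**Example 5.2** This example shows that the cone in (i) cannot be omitted, even under Condition H. Consider

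$$\text{minimize }\int_0^1x\,dt,\qquad(x'')^2+y''\le0,\qquad-y\le0.$$

The zero arc is the only feasible one. Without the cone, (i) would give

$$\dot p_0^x=1,\qquad\dot p_1^x+p_0^x=0,\qquad p_1^x=0.$$

These equations cannot hold on any set of positive measure. Indeed, a.e. on such a set the last two imply $p_0^x=0$, and hence $\dot p_0^x=0$.

For $t<1$ we have $R(t)=\{0\}$ and $V(t)=\{y\ge0,\ y+(1-t)y'\ge0\}$. Therefore

$$M(t)=Z(t)=\{y=y'=0\},\qquad F_0(t)=\{y=y'=y''=x''=0\}.$$

Conditions (i)–(iv) hold with $p_0^x=t-1$, $p_1^x=-(1-t)^2/2$, $p^y=0$ and $\alpha_1=\alpha_2=0$.

**Example 5.3** This example shows that every adjoint function may fail to have bounded variation near each point of a set of positive measure.

Let $A\subset[0,1]$ be any nowhere dense perfect set containing $0$ and $1$, with complementary intervals $(a_j,b_j)$. Let $\beta_j\in C^\infty(\mathbb R)$ be positive on $(a_j,b_j)$ and zero elsewhere. Choose $0<\varepsilon_j\le(b_j-a_j)/j$ so small that the series

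$$\sigma=\sum_j\varepsilon_j\beta_j,\qquad\rho=\sum_j\varepsilon_j^2\beta_j$$

converge in $C^\infty$. Consider the following problem, whose constraints are linear inequalities:

$$\text{minimize }\int_0^1\sigma''y\,dt,\qquad x''=\rho y'',\qquad|x|\le\rho,\qquad|y''|\le1.$$

Every feasible arc has $x=x'=0$ on $A$. Its cost is therefore

$$\int_0^1\sigma y''\,dt=\sum_j\varepsilon_j^{-1}\int_{a_j}^{b_j}x''\,dt=0.$$

In particular, the zero arc is optimal. Let $p$ be any function satisfying (i)–(iv) for it.

For a feasible $z$, the function $\langle p(t),z(t)\rangle-\int_0^t\sigma''y$ is nonincreasing by (18). It vanishes at $0$ and is nonnegative at $1$ by (iii), so it vanishes identically. Integrating by parts, we get

$$\langle p(t),z(t)\rangle=\sigma'(t)y(t)-\sigma(t)y'(t)+\varepsilon_j^{-1}x'(t),\qquad a_j<t<b_j.\tag{21}$$

For such $t$, the feasible values $z(t)$ span $\mathbb R^4$. To see this, note that $1,s,\rho(s),s\rho(s)$ are linearly independent on $(a_j,t)$, because $\rho$ is positive there and vanishes to infinite order at $a_j$. Hence any value of $z(t)$ is produced by some bounded $y''$ with compact support in $(a_j,t)$. Extend $y''$, with compact support in $(t,b_j)$, so that $\int\rho y''=\int s\rho y''=0$ over $(a_j,b_j)$. Then $x$ has compact support in $(a_j,b_j)$, and a small multiple of the arc is feasible.

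It follows from (21) that $p_1^x=1/\varepsilon_j$ on $(a_j,b_j)$, whence $\int_{a_j}^{b_j}|p|\,dt\ge j$. Every neighbourhood of a point of $A$ contains infinitely many of these intervals. Thus $p$ is not integrable near any point of $A$.

The same behaviour occurs in (PC). All feasible values $\zeta(t)$ lie a.e. in a fixed closed ball. Let $C$ be the convex hull of the compact set of triples $(t,t^2,\zeta)$, where $t\in[0,1]$ and $\zeta$ lies in this ball and satisfies the constraints at time $t$. Add two coordinates $s_1,s_2$, forced to equal $t$ and $t^2$ by the constraints $s_1''=0$, $s_2''=2$ and suitable Cauchy data. Replace the original constraints by

$$\operatorname{dist}\big((s_1,s_2,\zeta),C\big)\le0.$$

The new constraints are convex and independent of time. By strict convexity of the parabola, the feasible arcs are the same as before, so the argument above applies unchanged.

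## 6. Conclusion

The sufficient condition of [12] has been extended to a characterization of optimality for convex differential inequalities of any order, with no Slater, controllability or growth assumption. The proof obtains a multiplier for reversible jumps by an algebraic separation, and then derives its regularity from the admissible arcs themselves.

As in convex programming without a qualification, the general conditions involve implied constraints, which may be difficult to compute. The sign condition (iv) also refers to all feasible arcs. Theorem 5.2 and its corollaries give cases in which the implied constraints are explicit and the adjoint inclusion takes its original form. The examples show that, in general, neither the additional cone nor the passage beyond bounded variation can be avoided. Nonconvex problems are not covered by the method.
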